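# Partition-Insensitive Parallel Algorithms Reduce to Adaptive Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel linearized ADMM of Wu, Jiang and Zhang returns the same answer under every division of the sample because its machines report only sums over their observations. We ask whether there is any other way to obtain this property. We allow arbitrary interactive algorithms with piecewise smooth real messages, and require only that the final output be the same for all balanced partitions among $M\ge2$ machines. We prove that, near every data set in a dense open set, the output can be computed from adaptively chosen sums in the same number of rounds, once a set of observations of size bounded independently of the sample size is made public. If each machine originally sends $K$ numbers, then $K^{M/(M-1)}$ sums suffice. When $M>K$, just $K$ sums suffice, and this threshold is optimal up to a factor of two. For symmetric analytic statistics of large samples, no observation has to be public. If all the iterates are insensitive, as in linearized ADMM, then $K$ sums and $O(K^4)$ public observations suffice for every $M$.

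## 1 Introduction

Penalized regression estimates $\beta\in\mathbb R^p$ from observations $z_i=(x_i,y_i)$ by solving
$$\min_{\beta}\ \sum_{i=1}^n\mathcal L(y_i-x_i^\top\beta)+P_\lambda(|\beta|).\tag{1}$$
When the observations are stored on $M$ machines, a common solver is consensus ADMM (Boyd et al., 2011; Yu et al., 2017). Each machine repeatedly solves a regression problem on its own block, so the iterates change with the partition.

Wu, Jiang and Zhang (2023) proposed a parallel linearized ADMM (LADMM) instead. Its update is
$$\beta^{k+1}=\operatorname{prox}_{\eta,P_\lambda}\Big(\beta^k-\frac\mu\eta\sum_{i=1}^n x_i\big(x_i^\top\beta^k+r_i^k-y_i-d_i^k/\mu\big)\Big),\tag{2}$$
where the residual $r_i^k$ and the dual variable $d_i^k$ are computed from $z_i$ and the coefficient iterates alone. For a common $\eta$ and a common starting point, the iterates are identical under all partitions (their Theorem 1). They call this property partition-insensitivity. It holds because the data enter (2) only through a sum.

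This suggests asking for a converse. Machines can do much more than add. They can solve local problems, exchange quantities that depend on the partition, and arrange for the dependence to cancel in the last round. They can even follow unrelated procedures for different partitions. Can a partition-insensitive algorithm of this kind compute something that sums cannot, or compute it in fewer rounds, or with shorter messages?

We answer this question for exact computation near a generic data set. The answer has three parts.

- **No rounds are saved, and few messages.** Every partition-insensitive algorithm can be replaced by one that takes sums in the same number of rounds, after boundedly many observations are made public. A message length of $K$ becomes at most $K^{M/(M-1)}$, and does not grow when $M>K$ (Theorem 2).
- **No additive structure is assumed.** The output may be any piecewise smooth function of the data. We show that insensitivity itself forces a "loss + penalty" form (Theorem 1), and we build the sums from that loss.
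- **The LADMM theorem has a direct converse.** If all iterates are insensitive, the message length is preserved even for two machines, and the number of public observations is polynomial in $K$ (Theorem 3).

Section 2 defines the two classes of algorithms. Section 3 states the results and compares them with earlier work. Section 4 gives examples that limit possible improvements, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminary

The data $z=(z_1,\dots,z_n)$ range over an open set $\Omega\subset(\mathbb R^\nu)^n$. In (1), $\nu=p+1$. We write $z_A=(z_i)_{i\in A}$, and *smooth* means $C^\infty$. A statement holds *locally* if every point of some dense open subset of $\Omega$ has a neighborhood on which it holds.

### 2.1 Partition-Insensitive Algorithms

Fix $M\ge2$ and message lengths $k_1,\dots,k_T\ge1$. Put $K_t=k_1+\dots+k_t$ and $K=K_T$. A partition $I_1,\dots,I_M$ of $\{1,\dots,n\}$ is *balanced* if its block sizes differ by at most one. For each balanced partition, a parallel algorithm specifies messages and histories
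$$u_{t,m}=g_{t,m}(z_{I_m},h_{t-1})\in\mathbb R^{k_t},\qquad h_t=(h_{t-1},u_{t,1},\dots,u_{t,M}),\tag{3}$$
with $h_0$ empty, and an output vector that is a function of $h_T$. Every machine sees the whole history. The maps may differ arbitrarily from one partition to another.

We assume throughout that, for each partition, $h_T$ and the output are smooth functions of $z$ on a dense open set. Some such condition is needed, since otherwise one real number could encode a whole block. The condition holds for all semialgebraic maps. It therefore covers finitely many steps of LADMM or consensus ADMM with the losses and penalties of Wu et al. (2023).

The algorithm is **partition-insensitive** if its output is the same function $F(z)$ for all balanced partitions.

It has **insensitive iterates** if there are maps $b_1(z),\dots,b_T(z)=F(z)$, smooth on a dense open set and independent of the partition, such that $b_t$ is a function of $h_t$ and $u_{t,m}$ is a function of $z_{I_m}$ and $b_{<t}=(b_1,\dots,b_{t-1})$. LADMM with a common $\eta$ has this stronger property, with $b_t=\beta^t$.

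### 2.2 Sum Algorithms

A **sum algorithm** with *public set* $S\subset\{1,\dots,n\}$ computes the vectors
$$s_t=\sum_{i\notin S}\phi_{t,i}(z_i;\,z_S,s_1,\dots,s_{t-1}),\qquad t=1,\dots,T,\tag{4}$$
with smooth $\phi_{t,i}$, and outputs a smooth function of $(z_S,s_1,\dots,s_T)$. We write $N_t$ for the number of scalar sums in $s_1,\dots,s_t$. Near a data set with distinct observations, the maps $\phi_{t,i}$ have disjoint domains and can be regarded as one map $\phi_t$.

Once $z_S$ has been broadcast, a sum algorithm runs on any number of machines under any partition. Each machine sends $N_T$ numbers, and only their totals are used. Locally, (2) is a sum algorithm with $S=\emptyset$ and $p$ sums per round.

## 3 The Reduction to Sums

### 3.1 The "Loss + Penalty" Form

If $n\ge M(2K+1)$, the Jacobian of a partition-insensitive output has rank at most $K$ (Lemma 2). Locally, the output is then a smooth function of at most $K$ of its components, and it suffices to treat those.

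**Theorem 1.** *Let $F$ be a partition-insensitive output with $q\le K$ components, and let $n\ge M(2K+1)$. Locally, there are a set $S_0$ with $|S_0|\le12K^4$, an integer $r\le2K^2$, an open set $\Theta\subset\mathbb R^r$ and a smooth map*
$$Q(z,\vartheta)=\sum_{i\notin S_0}\ell_i(z_i,z_{S_0},\vartheta)+P(z_{S_0},\vartheta)\in\mathbb R^q\tag{5}$$
*with the following property. The equation $\partial_\vartheta Q(z,\vartheta)=0$ has exactly one solution $\theta(z)\in\Theta$, this solution is smooth in $z$, and $F(z)=Q(z,\theta(z))$.*

For example, $\sum_i\exp(z_i\sum_jz_j)$ is the stationary value of $\sum_i(e^{\vartheta_1z_i}+\vartheta_2z_i)-\vartheta_1\vartheta_2$.

Theorem 1 shows that a few sums can *verify* a proposed value of $\theta$. It gives no way to *find* $\theta$ in finitely many rounds, which is the task of the next subsection.

### 3.2 The Sum Algorithm

We fix one suitably chosen partition and a reference data set $z^*$. For each round $t$ and history $h_{t-1}$, Appendix B constructs a vector $\Xi_t(\,\cdot\,;h_{t-1})$ of functions that are sums over the non-public observations. The central machine maintains a surrogate data set and adjusts it to match the true data in these sums.

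> **Algorithm 1.** Simulation by sums.
>
> **Input:** the public observations $z_S$. Set $\tilde z^0=(z_S,z^*_{S^c})$.
>
> **For** $t=1,\dots,T$:
>
> 1. *Central machine:* run the original algorithm on $\tilde z^{t-1}$ for $t-1$ rounds, obtaining the history $\tilde h_{t-1}$.
> 2. *Local machines:* form $s_t=\Xi_t(z;\tilde h_{t-1})$.
> 3. *Central machine:* move to a data set $\tilde z^t$ that still has history $\tilde h_{t-1}$ and satisfies $\Xi_{t'}(\tilde z^t;\tilde h_{t'-1})=s_{t'}$ for all $t'\le t$.
>
> **Output:** $F(\tilde z^T)$.

The history $\tilde h_{t-1}$ is a function of $z_S$ and $s_{<t}$, so this has the form (4). Our main result says that the $\Xi_t$ can be chosen short, with step 3 solvable and the output exact.

**Theorem 2.** *There is a constant $C=M(2K\nu)^{O(K^2)}$, independent of $n$, with the following property. The output $F$ of any partition-insensitive algorithm (3) is locally computed by a $T$-round sum algorithm with $|S|\le C$ and, for every $t$,*
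$$N_t\le K_t^{M/(M-1)},\qquad\text{and}\qquad N_t\le K_t\ \text{ if }M>K_t.\tag{6}$$
*Suppose also that $\Omega$ is connected and invariant under permutations of the observations, that $F$ is real analytic and symmetric, and that $n>C$. Then one can take $S=\emptyset$.*

**Remark 1.** The loss in (6) is at most a factor of two once $M\ge1+\log_2K$. The case $M=2$ also has a consequence that does not mention sums. Suppose two machines can compute $F$ under every even split with $K$ numbers each. Then locally, after $z_S$ is broadcast, any number of machines can compute $F$ under any split, in the same number of rounds and with $K^2$ numbers each.

### 3.3 Algorithms with Insensitive Iterates

For the property that Wu et al. (2023) established for LADMM, both bounds improve.

**Theorem 3.** *Suppose an algorithm has insensitive iterates and $n\ge3MK^2$. Locally, there is a sum algorithm with $|S|\le63K^4$ and $N_t\le K_t$ that computes $b_t$ at the end of round $t$, for every $t$.*

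### 3.4 Comparison with Other Results

**Additivity in one round.** The Darmois–Koopman–Pitman theorem (Koopman, 1936) derives sums from sufficiency. Gorman (1968) derives additive utilities from overlapping separable sets, which is the prototype of the case $T=K=1$. Chakravorty et al. (2021) formalize the statistics computable in one round under every partition and show that sums form a proper subclass. Mailis et al. (2026) prove a multi-round factorization for programs in a language that has aggregation as a primitive. None of these treats arbitrary interactive algorithms.

**Linear sketches.** The closest results in spirit are discrete. Li et al. (2014) reduce turnstile streaming algorithms to linear sketches. Hatami et al. (2018) convert two-party protocols for XOR functions into parity decision trees, with polynomial loss. Hosseini et al. (2019) convert one-way protocols with many players into linear sketches, with constant-factor loss. The idea that many players force linearity comes from their work. These results assume that the target is a function of a sum in a given group, whereas here the summands must be discovered. They are global results, and they neither imply nor follow from ours.

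**Smooth protocols.** The model of smooth real messages and the rank bound in Lemma 2 are due to Abelson (1980). Luo and Tsitsiklis (1991) showed, for a root of a polynomial, that this rank can be far below the true cost. This is why Theorem 2 needs more than Theorem 1. Theorem 1 is close to the work of Fally and Ligon, who relate low-rank cross-price effects to aggregators in demand systems, and we do not claim that principle as new. To our knowledge, Theorems 2 and 3 have no earlier counterpart.

## 4 Examples

### 4.1 The Number of Machines

With few machines, partition-dependent intermediate steps can save messages.

**Proposition 1.** *Let $z_i=(x_{ij},y_{ij})_{j\le M}\in(0,\infty)^{2M}$, and let $F$ consist of the ratio estimators $F^j=\sum_iy_{ij}/\sum_ix_{ij}$, $j\le M$. Then $F$ is the output of a two-round partition-insensitive algorithm on $M$ machines with $K=2M-1$. Any sum algorithm that computes $F$ on a nonempty open set, with at least $2M$ non-public observations, uses at least $2M$ sums, however many rounds it has.*

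Thus the condition $M>K_t$ in (6) cannot be weakened to $M>K_t/2$. The example also shows that Theorem 3 fails if only the output is insensitive.

### 4.2 The Public Observations

Let $\nu=1$ and $F=z_1^2+z_1z_2+z_2^2$. One number per machine suffices: a machine holding both $z_1$ and $z_2$ sends $F$, and a machine holding one of them sends it.

If $F$ were a function of a single sum, then $\partial_1F/\partial_2F=(2z_1+z_2)/(z_1+2z_2)$ would be a function of $z_1$ times a function of $z_2$. This fails on every open set. So public observations cannot be omitted from Theorems 2 and 3 in general.

## 5 Conclusion and Discussion

Summation, which makes parallel LADMM partition-insensitive, can reproduce every other mechanism with that property. Local solves cannot save a round for an exactly insensitive output, beyond the initial broadcast of $z_S$. With many machines they cannot save a message either.

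Our results are local and concern exact real arithmetic. They do not bound the cost of identifying the neighborhood that contains the data, and they do not cover algorithms that are only approximately insensitive. Two quantitative questions remain open. We do not know whether $C$ in Theorem 2 can be made polynomial, as it is in Theorem 3. We also do not know whether the exponent $M/(M-1)$ is attained.

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* 27, 384–392.

Boyd, S., Parikh, N., Chu, E., Peleato, B. and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3, 1–122.

Chakravorty, A., Cleveland, W. S. and Wolfe, P. J. (2021). Distributed estimation through parallel approximants. arXiv:2112.15572.

Fally, T. and Ligon, E. Consumer demand with price aggregators and low-rank cross-price effects. Working paper.

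Gorman, W. M. (1968). The structure of utility functions. *Rev. Econ. Stud.* 35, 367–390.

Gromov, M. (2008). Entropy and isoperimetry for linear and non-linear group actions. *Groups Geom. Dyn.* 2, 499–593.

Hatami, H., Hosseini, K. and Lovett, S. (2018). Structure of protocols for XOR functions. *SIAM J. Comput.* 47, 208–217.

Hosseini, K., Lovett, S. and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. *Proc. CCC*. arXiv:1809.09063.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39, 399–409.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. *Proc. STOC*.

Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 961–962.

Luo, Z.-Q. and Tsitsiklis, J. N. (1991). On the communication complexity of solving a polynomial equation. *SIAM J. Comput.* 20, 936–950.

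Mailis, T. et al. (2026). A typed tensor language for shared-state federated computation. arXiv:2605.21103.

Wu, X., Jiang, J. and Zhang, Z. (2023). Partition-insensitive parallel ADMM algorithm for high-dimensional linear models. arXiv:2308.14557.

Yu, L., Lin, N. and Wang, L. (2017). A parallel algorithm for large-scale nonconvex penalized quantile regression. *J. Comput. Graph. Statist.* 26, 935–939.

# Appendix

To prove that a statement holds locally, it suffices to find, inside any nonempty open set, a nonempty open set on which it holds. We therefore shrink the domain finitely many times without comment. In particular, every smooth matrix we meet has constant rank, as do its submatrices, so kernels and images have smooth bases.

We repeatedly use one consequence of the constant rank theorem. If $g$ has constant rank and $\mathrm df$ vanishes on $\ker\mathrm dg$, then near each point $f$ is a smooth function of $g$. For example, this allows us to take the maps $g_{t,m}$ and the output map to be smooth.

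## A Proof of Theorem 1

### A.1 Level Sets of the History

For any set $S$, we may make $z_S$ public by setting $h_0=z_S$ and replacing each block $I_m$ by $I_m\setminus S$. The first lemma allows this.

**Lemma 1.** *(a) We have $\ker\mathrm dh_t(z)=\bigoplus_m\mathcal K_m^t(z)$, where $\mathcal K_m^t(z)$ has codimension at most $K_t$ among the directions that move only block $m$. It decreases with $t$ and depends only on $z_{I_m}$ and $h_{t-1}(z)$. With insensitive iterates, it depends only on $z_{I_m}$, $z_S$ and $b_{<t}(z)$.*

*(b) There are coordinates $(\hat h_t,\chi_1,\dots,\chi_M)$ in which $\hat h_t$ consists of components of $h_t$ and determines $h_t$, and varying $\chi_m$ moves only block $m$.*

**Proof.** (a) Let $\mathcal K_m^t$ be the common kernel of the matrices $\partial g_{t',m}/\partial z_{I_m}$, $t'\le t$. If $\mathrm dh_{t-1}(v)=0$, then $\mathrm du_{t,m}(v)=(\partial g_{t,m}/\partial z_{I_m})v_{I_m}$. The claim follows by induction. With insensitive iterates, use $(z_S,b_{<t})$ as the second argument of $g_{t,m}$.

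(b) Let $\hat h_t$ be a maximal set of components of $h_t$ with independent differentials. Let $\chi_m$ be coordinates of block $m$ that restrict to a linear coordinate system on $\mathcal K_m^t$. By (a), together these form a coordinate system. A vector in $\ker\mathrm dh_t$ that is annihilated by $\mathrm d\chi_{m'}$ has no component in block $m'$. ∎

**Lemma 2.** *Let $F$ be a partition-insensitive output and $n\ge M(2K+1)$. Then $\operatorname{rank}\mathrm dF\le K$. For each component $F^a$ and all disjoint $A,B$, the matrix $\partial^2F^a/\partial z_A\partial z_B$ has rank at most $2K$.*

**Proof.** Since $\mathrm dF$ vanishes on $\mathcal K_1^T$, its restriction to block 1 has rank at most $K$. A minor of order $K+1$ involves at most $K+1$ observations, and these fit in block 1 of some balanced partition. This proves the first claim.

Let $v\in\mathcal K_1^T$ and $v'\in\mathcal K_2^T$. By Lemma 1(b), there is a curve with tangent $v'$ that fixes $h_T$ and block 1. Along it, $v$ stays in $\mathcal K_1^T$, so $\partial_vF^a=0$. Hence $\partial_{v'}\partial_vF^a=0$. A bilinear form that vanishes on a product of two subspaces of codimension at most $K$ has rank at most $2K$. Finally, the rows and the columns of a minor of order $2K+1$ fit in blocks 1 and 2 of some balanced partition. ∎

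### A.2 Construction of the Loss

Let $\nabla_iF\in\mathbb R^{q\nu}$ stack the gradients of $F^1,\dots,F^q$ in $z_i$. Let $H_{A,B}$ be the Jacobian of $(\nabla_iF)_{i\in A}$ with respect to $z_B$. For disjoint $A$ and $B$, its rank is at most $2K^2$ by Lemma 2.

**Step 1: the set $S_0$.** Choose disjoint $A,B$ that maximize the rank of $H_{A,B}$, each of size at most that rank. Delete these observations and repeat. The ranks do not increase, and pairs of rank zero are empty.

Stop at the first three consecutive pairs with the same rank $r$, and call them $(A_k,B_k)$, $k=1,2,3$. Let $S_0$ be the union of the earlier pairs. Each rank occurs at most twice among those, so
$$|S_0|\le\sum_{\rho\le2K^2}4\rho\le12K^4.$$
From now on $w=z_{S_0}$ is a parameter and all indices lie outside $S_0$. Every $H_{A,B}$ with $A\cap B=\emptyset$ then has rank at most $r$.

**Step 2: factorization.** We construct smooth matrices $E_i$ with $r$ columns and $Y_j$ with $r$ rows such that
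$$H_{i,j}=E_iY_j\qquad(i\ne j).\tag{7}$$
Put $A=\bigcup_kA_k$ and $B=\bigcup_kB_k$, and factor $H_{A,B}=E_AY_B$. Each $E_{A_k}$ and each $Y_{B_k}$ has rank $r$. For $j\notin B$, the matrix $H_{A\setminus j,B\cup j}$ has rank $r$, so $H_{A\setminus j,j}=E_{A\setminus j}Y_j$ for a unique $Y_j$. In the same way, for $i\notin A$ define $E_i$ by $H_{i,B\setminus i}=E_iY_{B\setminus i}$.

Given $i\ne j$, choose $k$ with $i\notin B_k$ and $j\notin A_k$. The matrix $H_{A_k\cup i,B_k\cup j}$ has rank $r$. It agrees with $EY$ in the blocks $(A_k,B_k)$, $(A_k,j)$ and $(i,B_k)$, and the first of these has rank $r$. It therefore agrees in the block $(i,j)$ as well.

**Step 3: the parameter $\theta$.** Consider the $r$ one-forms $\omega=\sum_jY_j\,\mathrm dz_j$. By (7), $\mathrm d(\nabla_iF)\equiv E_i\omega$ modulo $\mathrm dz_i$. Hence $\omega$ and $\mathrm dz_{A_k}$ have the same span as the exact forms $\mathrm d(\nabla_{A_k}F)$ and $\mathrm dz_{A_k}$. So, for each $k$, $\mathrm d\omega$ lies in the ideal generated by $\omega$ and $\mathrm dz_{A_k}$.

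The forms $\omega,\mathrm dz_{A_1},\mathrm dz_{A_2},\mathrm dz_{A_3}$ are independent because $Y_{B_1}$ has rank $r$. Complete them to a basis of one-forms. A term of $\mathrm d\omega$ with no factor from $\omega$ would need a factor from each of the three groups $\mathrm dz_{A_k}$, which is impossible for a two-form. Thus $\mathrm d\omega\equiv0$ modulo $\omega$.

The Frobenius theorem gives $\theta(z)\in\mathbb R^r$, smooth also in $w$, whose differential has the same span as $\omega$. After changing the factorization (7) by an invertible matrix, $Y_j=\partial\theta/\partial z_j$. The map $(z_i,w,\theta)$ is a submersion, since some $B_k$ omits $i$. Consequently
$$\nabla_iF=\psi_i(z_i,w,\theta(z)),\qquad \partial_\vartheta\psi_i=E_i,\tag{8}$$
where the second identity follows by differentiating the first in $z_{B_k}$.

**Step 4: integration.** Let $E_i^a$ and $\psi_i^a$ be the parts that belong to $F^a$. Fix $i$ and choose $k$ with $i\notin B_k$. Symmetry of second derivatives gives $E_j^aY_{B_k}=Y_j^\top(E^a_{B_k})^\top$ for all $j\notin B_k$. Hence $E_j^a=Y_j^\top\Sigma$ for one matrix $\Sigma$ and all such $j$.

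Applying symmetry to the other two sets $B',B''$ gives $Y_{B'}^\top\Sigma Y_{B''}=Y_{B'}^\top\Sigma^\top Y_{B''}$, so $\Sigma$ is symmetric. Therefore
$$\partial_{z_i}\psi_i^a=\partial^2F^a/\partial z_i^2-Y_i^\top\Sigma Y_i$$
is symmetric. By the Poincaré lemma, $\psi_i^a=\nabla_{z_i}\ell_i^a$ for a smooth function $\ell_i^a(z_i,w,\vartheta)$.

For fixed $w$, the differential of $F-\sum_i\ell_i(z_i,w,\theta)$ is $-\sum_i\partial_\vartheta\ell_i\,\mathrm d\theta$. So this difference equals $P(w,\theta)$, with $\partial_\vartheta P=-\sum_i\partial_\vartheta\ell_i$ at $\vartheta=\theta(z)$. That is, $F=Q(z,\theta)$ and $\partial_\vartheta Q(z,\theta)=0$.

Differentiating the last identity in $z_i$ gives $(E_i^a)^\top+\partial_\vartheta^2Q^a\,Y_i=0$. If $\partial^2_\vartheta Q^av=0$ for all $a$, then $E_iv=0$ for all $i$, so $v=0$. Thus $(z,\vartheta)\mapsto(z,\partial_\vartheta Q)$ is an immersion at $(z,\theta(z))$, and it is injective on a product neighborhood. This gives uniqueness and completes the proof. ∎

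We record one more fact. By (8) and $\operatorname{rank}E_{A_1}=r$,
$$\theta\text{ is a smooth function of }w,\ z_{A_1}\text{ and }r\text{ entries of }\nabla_{A_1}F.\tag{9}$$

## B Proofs of Theorems 2 and 3

### B.1 Choice of the Public Set

The next lemma removes boundedly many observations so that each function in a given additive family is determined, up to a constant, by its gradient on any one of several small sets.

**Lemma 3.** *Let $S'$ be a set of observations. Let $\zeta(z)$ and $\Phi_i(z_i,z_{S'},\zeta)$, $i\notin S'$, be smooth vector-valued maps, the $\Phi_i$ having a common target. Put*
$$e_i(z)=\operatorname{Im}(\partial_{z_i}\Phi_i)(z_i,z_{S'},\zeta(z))\times\operatorname{Im}\partial_{z_i}\zeta(z),$$
*where the first derivative is taken with $\zeta$ fixed. Suppose $\dim\sum_ie_i\le D$, and let $M'\ge3$.*

*Then there are a box of data sets, a set $S\supset S'$ with $|S\setminus S'|\le M'D^2$, and disjoint sets $C_1,\dots,C_{M'}$ outside $S$, each of size at most $D$, with the following property. For $z$ in the box and any vector $c$, if the function*
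$$z'\mapsto\sum_{i\notin S}c^\top\Phi_i(z_i',z_{S'},\zeta(z))$$
*has zero gradient at $z$ in the observations of one $C_l$, then it is constant on the box.*

**Proof.** Choose a minimal set of observations whose spaces $e_i$ span $\sum_ie_i$. Delete it and repeat. The successive spans are nested, and once they are zero the chosen sets are empty. Let $C_1,\dots,C_{M'}$ be the first $M'$ consecutive sets with the same span, and add the earlier sets to $S'$ to form $S$. At most $M'D^2$ observations are added. Since ranks are constant,
$$\sum_{i\in C_l}e_i(z)=\sum_{i\notin S}e_i(z)\qquad\text{for all }l\text{ and }z.\tag{10}$$

In particular, $\zeta$ has the same rank in $z_{C_l}$ as in $z_{S^c}$. By the constant rank theorem, a small change of an observation outside $S\cup C_l$ can be compensated by a small change of $z_{C_l}$ that restores $\zeta$. Take the box small enough that this applies to all changes within it, with (10) still valid at the compensated point.

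Suppose the gradient vanishes at $z$ on one $C_l$. By (10), it vanishes on all of them. Given $j\notin S$ and $z_j'$, choose two of the sets, $C_l$ and $C_{l'}$, that omit $j$. Replace $z_j$ by $z_j'$ and compensate in $C_l$. Neither $\zeta$ nor $z_{C_{l'}}$ has changed. So (10) at the new point, applied to $C_{l'}$, gives $c^\top\partial_{z_j}\Phi_j(z_j',z_{S'},\zeta(z))=0$. Thus the gradient vanishes throughout the box. ∎

### B.2 Proof of Theorem 2

The proof has four steps, followed by the symmetric case.

- We choose a partition on which a large family of additive functions is detected by every block.
- We extend the algorithm by rounds that compute the sums in Theorem 1. These rounds are used only in the analysis.
- We construct the functions $\Xi_t$ and count them.
- We show that Algorithm 1 is well defined and exact.

We may assume $q\le K$. With $r$ from Theorem 1, set
$$T'=2T+1,\qquad K'=K+r(K+\nu)+q(r+1),\qquad L=K'^2,$$
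$$J=1+(T'K'+1)L,\qquad D=q\binom{r+J}{r}+r.$$
Let $C$ be the value of $12K^4+(M+1)D^2+M(2K+1)$ at $q=T=K$ and $r=2K^2$. Then $C=M(2K\nu)^{O(K^2)}$. If $n\le C$, all observations can be made public, so assume $n>C$.

**Step 1: additive functions.** Apply Lemma 3 with $S'=S_0$, $\zeta=\theta$, $M'=M+1$, and with $\Phi_i$ listing all $\partial_\vartheta^\alpha\ell_i^a$ for $|\alpha|\le J$. Fix a balanced partition with $C_m\subset I_m$ for $m\le M$, and make $z_S$ public.

Subtract from each $\ell_i$ its value at the center of the box in the variable $z_i$, absorbing the change into $P$. For $j\le J$ define
$$\mathcal J^j(z)=\operatorname{span}\Big\{z'\mapsto\sum_{i\notin S}\partial_\vartheta^\alpha\ell_i^a(z'_i,w,\theta(z)):\ |\alpha|\le j,\ a\le q\Big\}.$$
These are functions on the box. Later shrinking restricts only the parameter $z$. By Lemma 3 and the normalization,
$$\xi\in\mathcal J^J(z)\text{ is zero if its gradient at }z\text{ vanishes on one block.}\tag{11}$$

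By (11), linear relations among these functions are the same as linear relations among their gradients at $z$. So our constant-rank conventions apply to them. Differentiating a smooth family $\xi_z\in\mathcal J^j(z)$ with respect to the parameter $z$, with $z_S$ fixed, gives an element of $\mathcal J^{j+1}(z)$.

**Step 2: the extended algorithm.** Consider the at most $r$ data coordinates in which the derivatives in (9) are taken. In round $T+t$, for $t=1,\dots,T$, machine $m$ sends the total derivatives of $u_{t,m}$ in these coordinates. By the chain rule, it can compute them from its own data and the history. In round $T+1$ the machines also send $z_{A_1}$.

By (9), $\theta$ is then a smooth function of $h_{2T}$. In round $T'$, each machine sends its block sums of $\ell_i$ and $\partial_\vartheta\ell_i$ at $\theta$. The total length is at most $K'$. We keep the notation $K_t$ and $\mathcal K_m^t$ for the extended algorithm.

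Define
$$\mathcal N_m^t(z)=\{\xi\in\mathcal J^J(z):\ \mathrm d\xi(z)\text{ vanishes on }\mathcal K_m^t(z)\},\qquad U_t^j=\mathcal J^j\cap\bigcap_m\mathcal N_m^t.$$
These spaces increase with $t$. By (11) and Lemma 1,
$$\dim\mathcal N_m^t\le K_t,\qquad U_0^j=0.\tag{12}$$
The last round ensures that $\mathcal J^1\subset U^j_{T'}$ for $j\ge1$.

The number $\sum_t\dim U_t^j$ is nondecreasing in $j$ and at most $T'K'$. Among $j=1,1+L,\dots,J-L$ there is therefore a value with
$$U_t^j=U_t^{j+L}=:U_t\qquad\text{for all }t\le T'.\tag{13}$$

**Step 3: construction and counting.**

**Lemma 4.** *There are spaces $0=V_0\subset V_1\subset\dots\subset V_{T'}$ with smooth bases such that $U_t(z)\subset V_t(z)\subset\mathcal J^{j+L}(z)$ and $V_t(z)$ depends only on $h_{t-1}(z)$. Moreover, $\dim V_t\le K_t^{M/(M-1)}$, and $\dim V_t\le K_t$ if $M>K_t$.*

The proof uses the standard device of reducing a dimension count to monomials; compare Gromov (2008). It also uses the inequality of Loomis and Whitney (1949): a finite subset $\Gamma$ of a product of $M$ sets satisfies $|\Gamma|^{M-1}\le\prod_m|\pi_m\Gamma|$, where $\pi_m$ forgets the $m$-th factor.

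**Proof.** Suppose $V_{t-1}$ has been constructed. Take the coordinates $(\hat h_{t-1},\chi_1,\dots,\chi_M)$ of Lemma 1(b), and a smooth basis $\xi_z^1,\xi_z^2,\dots$ of $U_t(z)$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_M)$, let $\partial^\alpha$ denote differentiation of the parameter $z$ in the coordinates $(\chi_1,\dots,\chi_M)$. Define
$$V_t=V_{t-1}+\operatorname{span}\{\partial^\alpha\xi^k:\ |\alpha|\le L\}.$$

*Standard pairs.* Order the pairs $(k,\alpha)$ by $|\alpha|$, then by $k$, then lexicographically. Adding a fixed multi-index preserves this order. Call a pair *standard* if $\partial^\alpha\xi^k$ is not in the span of $V_{t-1}$ and the earlier derivatives. By constant rank, this does not depend on $z$. The standard pairs of rounds $1,\dots,t$ give a basis of $V_t$.

A nonstandard derivative is a combination, with smooth coefficients, of earlier derivatives and a basis of $V_{t-1}$. The space $V_{t-1}$ does not vary with $\chi$. Differentiating the relation therefore shows that the pair stays nonstandard when any entry of $\alpha$ is increased, within $|\alpha|\le L$. So, for each $k$, the set of standard $\alpha$ is closed under decreasing entries. Let $\Gamma$ range over these sets, for all $k$ and all rounds up to $t$. Then $\dim V_t=\sum_\Gamma|\Gamma|$.

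*Counting.* If only the coordinates $\chi_{m'}$ with $m'\ne m$ vary, then $z_{I_m}$ and $h_{t-1}$ are fixed, and hence so is $\mathcal K_m^t$. The gradient of an additive function on block $m$ depends on the evaluation point only through $z_{I_m}$. Thus, for $v\in\mathcal K_m^t$, the fixed functional $\xi\mapsto\mathrm d\xi(z)v$ annihilates $\xi^k$ throughout this variation. It follows that
$$\alpha_m=0\quad\Longrightarrow\quad\partial^\alpha\xi^k\in\mathcal N_m^t.$$
The same holds for earlier rounds, since $\mathcal N_m^t$ increases with $t$. Because $\Gamma$ is closed under decreasing entries, $|\pi_m\Gamma|$ is the number of its elements with $\alpha_m=0$. Hence (12) gives
$$\sum_\Gamma|\pi_m\Gamma|\le K_t\qquad\text{for every }m.\tag{14}$$
Put $a_\Gamma=M^{-1}\sum_m|\pi_m\Gamma|$. The Loomis–Whitney and arithmetic–geometric mean inequalities give
$$\dim V_t\le\sum_\Gamma a_\Gamma^{M/(M-1)}\le\Big(\sum_\Gamma a_\Gamma\Big)^{M/(M-1)}\le K_t^{M/(M-1)}.$$

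Now suppose $\dim V_t>K_t$. By (14), for every $m$ some standard pair has $\alpha_m\ne0$. Then some standard pair has $|\alpha|=|\alpha_m|=1$. Take one such pair for each $m=2,\dots,M$, and one standard pair with $\alpha=0$. These are $M$ standard pairs with $\alpha_1=0$, so $M\le K_t$ by (14). This proves the second bound.

*Dependence on the history.* A standard pair with $|\alpha|=L$ would give at least $L+1$ standard pairs, whereas $\dim V_t\le K'^2=L$. So all standard pairs have $|\alpha|<L$, and $V_t$ is closed under differentiation in $\chi$. Along any curve with $h_{t-1}$ fixed, a basis of $V_t$ therefore solves a homogeneous linear differential equation with smooth coefficients, and its span is constant. On a coordinate box, $V_t$ thus depends only on $h_{t-1}$. ∎

**Step 4: simulation.** Let $\Xi_t(\,\cdot\,;h_{t-1})$ be a basis of a complement of $V_{t-1}$ in $V_t$, chosen to depend smoothly on $h_{t-1}$ alone. Put $\sigma_t(z)=\Xi_t(z;h_{t-1}(z))$.

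We claim that $\mathrm d\sigma_t$ is surjective on $\ker\mathrm d(h_{t-1},\sigma_{<t})$. Suppose $c^\top\mathrm d\sigma_t$ vanishes there. Then, for some $c'$, the form $c^\top\mathrm d\sigma_t-c'^\top\mathrm d\sigma_{<t}$ vanishes on $\ker\mathrm dh_{t-1}$. On that kernel, this form is the differential of the additive function
$$\xi=c^\top\Xi_t-c'^\top\Xi_{<t}\in\mathcal J^{j+L}.$$
By Lemma 1(a) and (13), $\xi\in U_{t-1}\subset V_{t-1}$. Hence $c=0$, which proves the claim.

So $\sigma_t$ and a maximal independent set of components of $(h_{t-1},\sigma_{<t})$ are part of a coordinate system. Fix $z^*$ in the final domain, and such a system near $z^*$ for each $t\le T'$. Starting from $\tilde z^0=(z_S,z^*_{S^c})$, obtain $\tilde z^t$ from $\tilde z^{t-1}$ by replacing the coordinates $\sigma_t$ with
$$s_t=\Xi_t\big(z;h_{t-1}(\tilde z^{t-1})\big).$$
When $z=z^*$, every $\tilde z^t$ equals $z^*$. The construction is therefore defined for $z$ near $z^*$, and $\tilde z^t$ is a smooth function of $(z_S,s_{\le t})$. Its first $T$ steps are Algorithm 1, and $N_t=\dim V_t$.

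Step $t$ preserves $h_{t-1}$ and $\sigma_{<t}$. By induction, every function in $V_t(\tilde z^t)$ takes the same value at $z$ and at $\tilde z^t$. Put $\tilde z=\tilde z^{T'}$. Since $\mathcal J^1(\tilde z)\subset V_{T'}(\tilde z)$ and $\tilde z_S=z_S$, we obtain
$$Q(z,\theta(\tilde z))=Q(\tilde z,\theta(\tilde z)),\qquad\partial_\vartheta Q(z,\theta(\tilde z))=0.$$
The uniqueness in Theorem 1 gives $\theta(z)=\theta(\tilde z)$, and hence $F(z)=F(\tilde z)$.

All steps after $T$ preserve $h_T$, which determines $F$. Thus $F(z)=F(\tilde z^T)$, and the extra rounds never have to be run. This proves (6).

**The symmetric analytic case.** If an analytic matrix has constant rank on an open subset of the connected set $\Omega$, that rank is its maximal rank on $\Omega$. So the ranks of matrices of derivatives of $F$ are unchanged by relabeling the observations. In Appendix A.2, the first three pairs therefore have equal rank, and $S_0=\emptyset$. Also, $H_{A,B}$ has rank $r$ for any two disjoint sets of size $r$, so $E_A$ and $Y_A$ have rank $r$ whenever $|A|\ge r$.

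Let $|B|=D$. Then $\theta$ is a submersion in $z_{B^c}$. By (7) and (8), the dimension of $\sum_{i\in B}e_i$ in Step 1 equals
$$\dim\operatorname{span}\{\partial^\alpha_{z_{B^c}}\nabla_BF^a:\ |\alpha|\le J,\ a\le q\}+\operatorname{rank}H_{B^c,B}.$$
This number does not depend on $B$. Some set of size $D$ spans $\sum_ie_i$, so every such set does. Any $M+1$ disjoint sets of size $D$ then satisfy (10) with $S=\emptyset$, and the rest of the proof is unchanged. ∎

### B.3 Proof of Theorem 3

Going through $b_1,\dots,b_T$ in order, select a maximal set of components with independent differentials. By Lemma 2 there are $q\le K$ of them. Apply Theorem 1 to this vector, which we call $F$.

Next, go through the components of $F$ in the same order and then through those of $\theta$. Select a maximal set whose differentials in the observations outside $S_0$ are independent. Write it as $\zeta=(\zeta_1,\dots,\zeta_{T+1})$, where $\zeta_t$ comes from $b_t$ and $\zeta_{T+1}$ from $\theta$. Then $b_{\le t}$ is a smooth function of $(w,\zeta_{\le t})$, and $\theta$ is a smooth function of $(w,\zeta)$. There is a set $B$ of at most $q+r\le3K^2$ observations outside $S_0$ in which $\zeta$ is a submersion.

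For each component $F^a$ in $\zeta_t$, let
$$\xi^a(z';w,\zeta)=\sum_{i\notin S_0}\ell_i^a(z_i',w,\theta(w,\zeta)).$$
Let $\Phi^t$ list the derivatives of these functions in $\zeta_{\ge t}$ of order at most $K+1$. These lists do not depend on any partition.

*A rank bound.* We claim that the Jacobian of $(\Phi^1,\dots,\Phi^t)(\,\cdot\,;w,\zeta(z))$ at $z$, in the observations outside $S_0\cup B$, has rank at most $K_t$. A minor of order $K_t+1$ involves a set $A$ of at most $K+1$ observations. Take a balanced partition with $A\subset I_1$ and $B\subset I_2$, and make $w$ public.

Let $t'\le t$. By moving only $z_B$, we can vary $\zeta_{\ge t'}$ freely while fixing $b_{<t'}$. By Lemma 1(a), this leaves $\mathcal K_1^{t'}$ fixed. For $F^a$ in $\zeta_{t'}$, the differential of $\xi^a$ on block 1 equals that of $F^a$ by (8), so it vanishes on $\mathcal K_1^{t'}$ throughout the variation. Differentiating in $\zeta_{\ge t'}$ shows that $\mathrm d\Phi^{t'}$ vanishes on $\mathcal K_1^{t'}\supset\mathcal K_1^t$. The latter has codimension at most $K_t$, so the minor is zero.

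*The spaces of sums.* Apply Lemma 3 to the whole list, with $S'=S_0\cup B$, $M'=3$ and $D=K+q+r\le4K^2$. This gives
$$|S|\le12K^4+3K^2+48K^4\le63K^4.$$
Keep only the summands outside $S$, normalized as in Step 1 of Appendix B.2. Let $V_t$ be the span of $\Phi^1,\dots,\Phi^t$. By Lemma 3, these functions are determined by their gradients at $z$. Hence $\dim V_t\le K_t$.

Add the entries of $\Phi^t$ to $V_{t-1}$ by order of differentiation, from $0$ to $K+1$. Since $\dim V_t\le K$, some positive order adds nothing. Assuming inductively that $V_{t-1}$ does not vary with $\zeta_{\ge t}$, the span at that stage is closed under differentiation in $\zeta_{\ge t}$ and equals $V_t$. As in Lemma 4, $V_t$ depends only on $(w,\zeta_{<t})$.

*The algorithm.* Let $\Xi_t(\,\cdot\,;w,\zeta_{<t})$ be a smooth basis of a complement of $V_{t-1}$ in $V_t$, and put $s_t=\Xi_t(z;w,\zeta_{<t}(z))$. A vector annihilated by $\mathrm d(z_S,\zeta_{<t},s_{\le t})$ is annihilated by the differential of every function in $V_t$. By (8), it is annihilated by $\mathrm d\zeta_t$. So $\zeta_t$ is a smooth function of $(z_S,\zeta_{<t},s_{\le t})$.

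By induction, the $s_t$ have the form (4), and $b_t$ is a smooth function of $(z_S,s_{\le t})$. ∎

## C Proof of Proposition 1

In round 1, machine $m$ sends its totals of $x_{ij}$ and $y_{ij}$ for all $j\ne m$. It can then compute $F^m$, which it sends in round 2. This uses $2M-1$ numbers.

For the lower bound, suppose a sum algorithm uses fewer than $2M$ sums. Fix $z_S$, work where all ranks are constant, and put
$$W_t=\mathrm dF(\ker\mathrm ds_{\le t}),\qquad\text{so that}\qquad W_0=\mathbb R^M,\quad W_T=0.$$
The image of $\mathrm ds_{\le T}$ is spanned by the columns of fewer than $2M$ observations. Choose a different non-public observation $i$. Since $F$ is a function of the sums, every element of $W_t$ is attained by a vector in $\ker\mathrm ds_{\le t}$ that does not move $z_i$.

Since $z_i\in\mathbb R^{2M}$, there is a nonzero direction $v=(\dot x_j,\dot y_j)_{j\le M}$ for $z_i$ that is annihilated by every $\partial_{z_i}\phi_{t,i}$ at the base point. There $\mathrm ds_{\le T}(v)=0$, and so
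$$\partial_vF^j=\frac{\dot y_j-F^j\dot x_j}{\sum_lx_{lj}}=0\qquad\text{for all }j.\tag{15}$$

Given $f\in W_{t-1}$, take a curve that fixes $z_i$ and $s_{<t}$ and along which $F$ has initial velocity $f$. Along this curve, $v$ stays in $\ker\mathrm ds_{\le t}$, so $\partial_vF\in W_t$. This vector vanishes at the base point, and $W_t$ varies continuously. Its initial derivative therefore lies in $W_t$.

By (15), that derivative is $-\Delta f$, where $\Delta=\operatorname{diag}(\dot x_j/\sum_lx_{lj})$. Thus $\Delta W_{t-1}\subset W_t$ for all $t$, and $\Delta$ is nilpotent. Since $\Delta$ is diagonal, it is zero. Then (15) gives $v=0$, a contradiction. ∎
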